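\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\Risk}{\mathcal R}

\title{No Logarithmic Savings in Estimating\\ Wasserstein Distances and Fairness Tradeoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demographic parity has an inherent cost in predictive performance, given by an optimal transport problem between the score distributions of the groups. To judge a fair algorithm against this cost, one must estimate it from data. For total variation, which governs noiseless problems, the best estimator achieves with $n$ samples what the plug-in estimator achieves with $n\log n$. Niles-Weed and Rigollet left open whether Wasserstein distances allow the same savings: in dimension $d>2p$, the minimax risk of estimating $W_p$ was known only to lie between $(n\log n)^{-1/d}$ and $n^{-1/d}$. We show that they do not. The risk is $n^{-1/d}(\log n)^{-o(1)}$, so no estimator improves on the plug-in rate by any power of $\log n$. We obtain the corresponding results for $W_p^p$, for $W_1$ between smooth densities, and for the inherent tradeoff of fair multi-class scoring.
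\end{abstract}

\section{Introduction}

Predictive models can treat demographic groups unequally, and constraints that prevent this usually lower performance. Part of the loss may be due to the algorithm that enforces the constraint. The rest, the \emph{inherent tradeoff}, is paid by every fair model. Its value tells a practitioner whether a better algorithm is worth looking for.

For demographic parity (DP), the tradeoff is the value of a Wasserstein-barycenter problem. This was shown for regression by Le Gouic et al.\ (2020) and Chzhen et al.\ (2020), and for multi-class classification by Xian et al.\ (2023). With two groups it is a multiple of a familiar distance: total variation (TV) in noiseless classification, and $W_2^2$ when the model outputs class probabilities under squared loss. These formulas involve unknown distributions, so the next question is how accurately they can be evaluated from samples.

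For TV, estimating the distance is easier than learning the distributions. The effective sample size grows from $n$ to $n\log n$ (Valiant and Valiant, 2011; Jiao et al., 2018), a phenomenon called \emph{sample size enlargement}. By a reduction from TV, Niles-Weed and Rigollet (2022) proved a lower bound of $(n\log n)^{-1/d}$ for $W_p$ on $[0,1]^d$, against the plug-in rate $n^{-1/d}$. They singled out this gap as a fundamental open question. We show that the correct exponent of the logarithm is zero.

\paragraph{Contributions.}
Every lower bound below holds for each fixed $\delta>0$ and all large $n$.
\begin{enumerate}
\item In every dimension $d\ge3$ and for every $p\ge1$, the minimax risk is at least $n^{-1/d}(\log n)^{-\delta}$ for $W_p$ and at least $n^{-\min(p,2)/d}(\log n)^{-\delta}$ for $W_p^p$ (Section~\ref{sec:general}).
\item For $W_1$ between a $\beta$-smooth density and the uniform density, the risk is at least $n^{-(\beta+1)/(2\beta+d)}(\log n)^{-\delta}$ (Section~\ref{sec:smooth}).
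\item Consequently, solving the empirical barycenter problem estimates the inherent tradeoff of fair scoring at the optimal rate, up to a factor $(\log n)^{o(1)}$ (Section~\ref{sec:fair}).
\item The proofs rest on a recursive flow network that hides one bit from the sample and fits in a fixed dimension (Section~\ref{sec:construction}). Each level raises the leakage to an arbitrarily large power $g$, while the signal drops by a factor independent of $g$.
\end{enumerate}

\subsection{Related Work}

\begin{table}[t]
\caption{Minimax risk on $[0,1]^d$. The last two columns give the lower bound divided by the upper bound, up to constants. Here $\delta>0$ is arbitrary.}
\label{tab:rates}
\centering\small
\begin{tabular}{llll}
\toprule
Problem Setting & Upper Bound & Previous Ratio & New Ratio\\
\midrule
$W_p$, $d>2p$ & $n^{-1/d}$ & $(\log n)^{-1/d}$ & $(\log n)^{-\delta}$\\
$W_p^p$, $d\ge5$ & $n^{-\min(p,2)/d}$ & $(\log n)^{-\min(p,2)/d}$ & $(\log n)^{-\delta}$\\
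$W_1$, $\beta$-smooth, $d\ge3$ & $n^{-(\beta+1)/(2\beta+d)}$ & $\log\log n/\log n$ & $(\log n)^{-\delta}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Inherent Tradeoff.}
In Xian et al.\ (2023), the model outputs one of $k$ labels, so the barycenter is supported on the vertices of the simplex. This restriction gives them sample bounds polynomial in $k$. We consider models that release a fair probability vector, as Jiang et al.\ (2020) do for binary labels. The barycenter is then unrestricted, and the problem has dimension $k-1$. Sharma et al.\ (2026) estimate the binary classification tradeoff from exact class probabilities. Our lower bounds grant the estimator the same information.

\paragraph{Estimating Transport Costs.}
Table~\ref{tab:rates} compares our results with the closest earlier ones. Its three previous lower bounds are due, in order, to Niles-Weed and Rigollet (2022), Manole and Niles-Weed (2024), and Liang (2019). Earlier bounds appear in Do Ba et al.\ (2011), and Kato and Wang (2026) study rates under vanishing separation. Logarithmic savings are known for several nonsmooth functionals besides TV, including entropy (Wu and Yang, 2016) and the $L^1$ norm of a smooth function (Lepski et al., 1999; Han et al., 2020). Those functionals are sums of local terms, each of which can be approximated by a polynomial. Our construction exploits the fact that a transport cost has no such decomposition.

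\section{Preliminaries}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $e_1,e_2,\dots$ for the coordinate vectors, $\one$ for the all-ones vector, and $\Delta_k$ for the probability simplex in $\RR^k$. Logarithms are natural, and $x_+=\max(x,0)$.

\paragraph{Optimal Transport and Wasserstein Distance.}
For measures $\mu,\nu$ on $\RR^d$ of equal finite mass and a cost $c:\RR^d\to[0,\infty)$, let
\[
\OT_c(\mu,\nu)=\inf_\pi\int c(x-y)\,d\pi(x,y),
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. Given a norm, $W_p^p$ is the case $c=\|\cdot\|^p$. The norm is Euclidean unless stated otherwise.

\paragraph{Problem Setup.}
An estimator receives $n$ independent samples from each of two probability measures on $[0,1]^d$. The minimax risk of a functional $\Phi$ is
\[
\Risk_n(\Phi)=\inf_{\hat\Phi}\sup_{\mu,\nu}\E\,|\hat\Phi-\Phi(\mu,\nu)|.
\]
For $\beta>0$, we write $\Risk_n^\beta$ for the risk when $\nu$ is uniform and $\mu$ has a density $f$ with $\|f-1\|_{C^\beta}\le1/2$. The H\"older norm includes the supremum norm, so $1/2\le f\le3/2$. The following bounds are used only to show that our results are sharp.

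\begin{fact}[Upper Bounds]\label{fact:upper}
Let $p\ge1$ and $\beta>0$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $d>2p$, then under any norm the plug-in estimator gives $\Risk_n(W_p)=O(n^{-1/d})$ (Niles-Weed and Rigollet, 2022, Proposition~1).
\item If $d\ge5$, the plug-in estimator gives $\Risk_n(W_p^p)=O(n^{-\min(p,2)/d})$ (Chizat et al., 2020, for $p=2$; Manole and Niles-Weed, 2024).
\item If $d\ge3$, then $\Risk_n^\beta(W_1)=O(n^{-(\beta+1)/(2\beta+d)})$ (Liang, 2019; Niles-Weed and Berthet, 2022).
\end{enumerate}
\end{fact}

\paragraph{Flows and Cuts.}
A \emph{network} is a finite directed multigraph with a source $s$, a sink $t$, and arc capacities $\kappa_e\ge0$. We call $s$ and $t$ its \emph{terminals}. Flows are required to respect the capacities. For a real function $\psi$ on the nodes, called a \emph{potential}, define
\[
\cut(\psi)=\sum_{e=(u,v)}\kappa_e\,(\psi(v)-\psi(u))_+ .
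\]

\section{Minimax Rates}\label{sec:rates}

We state the lower bounds and then apply them to fairness. Their proofs are in Appendix~\ref{app:rates}.

\subsection{The General Case}\label{sec:general}

\begin{theorem}[No Logarithmic Savings]\label{thm:main}
Let $d\ge3$, $p\in[1,\infty)$ and $\delta>0$. For all sufficiently large $n$:
\begin{enumerate}[label=(\alph*)]
\item under any fixed norm, $\Risk_n(W_p)\ge n^{-1/d}(\log n)^{-\delta}$;
\item under the Euclidean norm, $\Risk_n(W_p^p)\ge n^{-\min(p,2)/d}(\log n)^{-\delta}$.
\end{enumerate}
Both bounds hold even if $\nu$ is given to the estimator.
\end{theorem}

Together with Fact~\ref{fact:upper}, this gives
\[
\Risk_n(W_p)=n^{-1/d}(\log n)^{-o(1)}\qquad(d>2p).
\]
In particular, no estimator attains the rate $(n\log n)^{-1/d}$.

\subsection{The Smooth Case}\label{sec:smooth}

The hard instances for Theorem~\ref{thm:main} are discrete. For $W_1$, the same phenomenon occurs with smooth densities that are bounded above and below.

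\begin{theorem}[Smooth Densities]\label{thm:smooth}
Let $d\ge3$ and $\beta,\delta>0$. For all sufficiently large $n$,
\[
\Risk_n^\beta(W_1)\ge n^{-\frac{\beta+1}{2\beta+d}}(\log n)^{-\delta}.
\]
\end{theorem}

The rate in Fact~\ref{fact:upper}(c) is that of estimating the entire density in $W_1$. Estimating only its distance to the uniform density is therefore just as hard, up to a factor $(\log n)^{o(1)}$.

\subsection{Estimating the Inherent Tradeoff}\label{sec:fair}

Consider an input $X$, a group $A\in\{1,2\}$ with fixed weights $w_1,w_2>0$, and a one-hot label $Y\in\Delta_k$. Let $f^*=\E[Y\mid X,A]$ be the Bayes optimal score, and let $r_a^*$ be its law in group $a$. A randomized score $f(X,A)\in\Delta_k$ is \emph{fair} if it is independent of $A$. We measure the tradeoff by the excess squared loss and by the $\ell_1$ distortion:
\[
\mathcal E_2=\min_{f\text{ fair}}\E|f-Y|^2-\E|f^*-Y|^2,
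\qquad
\mathcal E_1=\min_{f\text{ fair}}\E\|f-f^*\|_1 .
\]

\begin{corollary}[Minimax Rate for the Tradeoff]\label{cor:fair}
Suppose the estimator knows $f^*$ and the weights, and receives $n$ labeled samples from each group. The minimax risk is $n^{-2/(k-1)}(\log n)^{-o(1)}$ for $\mathcal E_2$ when $k\ge6$, and $n^{-1/(k-1)}(\log n)^{-o(1)}$ for $\mathcal E_1$ when $k\ge4$. The plug-in estimators attain these rates up to the $(\log n)^{o(1)}$ factor.
\end{corollary}

\section{Construction of Hard Instances}\label{sec:construction}

We build two random families of transport problems whose values differ but whose samples look alike. A bit $b$ is first hidden in the capacities of a network. The hiding is then amplified by recursion, and the network is finally converted into a pair of measures. Proofs are deferred to Appendix~\ref{app:construction}.

\subsection{Hiding a Bit in a Maximum Flow}

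\begin{lemma}[Gadget]\label{lem:gadget}
For every integer $g\ge1$ there are an integer $N\ge1$ and an acyclic network of the following form. The arcs leaving $s$ are $N$ \emph{input} arcs, none ending at $t$, with capacities $z\in\{0,1\}^N$. All other capacities are fixed and at most $N$. Moreover, there are distributions $\pi_0,\pi_1$ of $z$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $\pi_0$ and $\pi_1$ have the same marginal on every set of at most $g$ coordinates;
\item under $\pi_b$ the maximum flow value is a constant $F_b$, and $F_1-F_0\ge N/20$;
\item $\sum_xz_x$ is constant under each $\pi_b$, and the two constants agree.
\end{enumerate}
\end{lemma}

The gadget may be very large. What matters is that the constant $1/20$ does not depend on $g$.

\subsection{Recursion in a Fixed Dimension}

By (b), the whole gadget acts as one arc with a hidden capacity, so it can serve as an input to another gadget. The difficulty is geometric. A transport cost in $\RR^d$ can be certified by a cut only if the potential of that cut varies slowly in space. We therefore replace each input by many smaller blocks in series and in parallel, with the series length proportional to the growth in diameter. The potential then keeps the same Lipschitz constant at every level. As a result, the size of the gadget is paid for once, and each further level costs only an absolute factor.

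\begin{proposition}[Blocks]\label{prop:blocks}
Fix $d\ge3$ and $g\ge2$. There are integers $M,K\ge2$ and a constant $C$, depending only on $(d,g)$, with the following property. Put
\[
\Lambda=4M+1,\qquad \rho=M^{-d(g+1)},\qquad \lambda_0=1,\qquad \lambda_i=\Lambda^{i-1}\quad(i\ge1).
\]
For every $i\ge0$ there is a directed graph $G_i$ with nodes in $\ZZ^d\cap[0,K\Lambda^i]^d$, axis-parallel arcs, and terminals $s=0$ and $t=K\Lambda^i\one$. It has two random assignments of capacities, called \emph{states} $b=0,1$. For some numbers $a_i,\gamma_i\ge0$, the following hold almost surely.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item \emph{Leaves.} There are $M^{di}$ nodes called leaves, at mutual distance at least $4$. Each leaf $v$ has a random bit $\zeta_v$, and arcs to $v+e_1$ and $v+e_2$ of capacities $\zeta_v$ and $1-\zeta_v$. All other capacities are nonrandom and independent of $b$. For $i\ge1$, so is $\sum_v\zeta_v$.
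\item \emph{Size.} We have $\gamma_i\ge20^{-i}M^{(d-1)i}$ and $a_i+\gamma_i\le M^{(d-1)i}$. The sum $Z_i=\sum_e\kappa_e|e|$, where $|e|$ is the length of $e$, satisfies $M^{di}\le Z_i\le C\,5^iM^{di}$.
\item \emph{Flow.} In state $b$ there is a flow of value $a_i+\gamma_ib$.
\item \emph{Cut.} In state $b$ there is a function $\psi$ from the union of the arcs to $[0,M^i]$, affine on each arc and $M$-Lipschitz for $\ell_1$, such that
\[
\psi(s)=0,\qquad \psi(t)=M^i,\qquad \cut(\psi)=M^i(a_i+\gamma_ib).
\]
\item \emph{Secrecy.} Suppose that, given the bits, the leaves emit independent observations. Suppose the law at each leaf depends only on its own bit, and its two possible laws are within $\rho$ in TV. Then the joint laws of all observations in the two states are within $\rho^{g^i}$ in TV.
\item \emph{Clearance.} Each arc has a level $j\le i$. It is an edge of the grid $\lambda_j\ZZ^d$ and has capacity at most $M^{(d-1)j}$, and each such edge carries at most two arcs of level $j$. Every node other than the endpoints of an arc $e$ is at distance at least $\frac12|e|\sqrt{1+4/\Lambda^2}$ from its midpoint.
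\end{enumerate}
\end{proposition}

After $L$ levels the leakage is $\rho^{g^L}$, so $L\approx\log\log n/\log g$ levels hide $b$ from $n$ samples. The signal has then lost a factor $C_0^L$ with $C_0$ independent of $g$. This factor is about $(\log n)^{\log C_0/\log g}$, and its exponent tends to zero as $g$ grows.

\subsection{From Flows to Transport}

Take disjoint networks whose nodes are points of $\RR^d$, and a demand $J\ge0$. Let $x_e$ be the midpoint of the arc $e$. Define
\begin{equation}\label{eq:measures}
\mu=\sum_e\kappa_e\delta_{x_e}+J\sum_s\delta_s,
\qquad
\nu=\sum_{e=(u,v)}\kappa_e\delta_u+J\sum_t\delta_t ,
\end{equation}
where $s$ and $t$ range over the sources and sinks. Mass at a midpoint can go to either endpoint at the same cost, and sending it to the head represents flow along the arc.

\begin{lemma}[Transport Cost of a Network]\label{lem:transport}
Suppose $c(0)=0$ and $c(x_e-u)=c(x_e-v)=:c_e$ for each arc $e=(u,v)$.
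\begin{enumerate}[label=(\alph*)]
\item If every network has a flow of value $J$, then $\OT_c(\mu,\nu)\le\sum_e\kappa_ec_e$. This cost is attained by a plan that moves mass only from midpoints to their endpoints.
\item Suppose a potential $\phi$ satisfies $c(s-y)\ge\phi(y)-\phi(s)$ for every source $s$ and node $y$, and $c(x_e-y)-c_e\ge\phi(y)-\phi(u)$ for every arc $e=(u,v)$ and node $y\notin\{u,v\}$. Then
\[
\OT_c(\mu,\nu)\ge\sum_e\kappa_ec_e+J\Big(\sum_t\phi(t)-\sum_s\phi(s)\Big)-\cut(\phi).
\]
\end{enumerate}
\end{lemma}

We will choose a demand that can be met in state $1$ but not in state $0$.

\section{Further Related Work}

\paragraph{Moment Matching.}
Priors with equal low-order moments are the standard route to lower bounds for nonsmooth functionals (Lepski et al., 1999; Wu and Yang, 2016). Property (a) of Lemma~\ref{lem:gadget} is the bounded indistinguishability of Bogdanov et al.\ (2016). Reducing leakage by composing a fixed gadget with itself, as in (P5), is an idea from leakage-resilient circuits (Ananth et al., 2018).

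\paragraph{Graph Constructions.}
Our gadget matches lattice points along a family of high-dimensional directions, a device taken from the induced-matching construction of Fischer et al.\ (2002). Drawing arbitrary networks with disjoint wires in three dimensions goes back to Kolmogorov and Barzdin (1967).

\section{Conclusion}

We determined the logarithmic exponent in the minimax risk of estimating Wasserstein distances, and with it the risk of estimating the inherent tradeoff of fair scoring. The sample size enlargement available for TV does not carry over to transport costs, even in three dimensions or for smooth densities.

Our bounds are asymptotic, and the threshold on $n$ grows very quickly as $\delta$ decreases. They leave open whether $n^{1/d}\Risk_n(W_p)$ is bounded away from zero or tends to zero more slowly than every power of $\log n$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
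\item P.~Ananth, Y.~Ishai, and A.~Sahai. Private circuits: A modular approach. \emph{CRYPTO}, 2018.
\item A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. \emph{CRYPTO}, 2016.
\item L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X.~Vialard, and G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}, 2020.
\item E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto, and M.~Pontil. Fair regression with Wasserstein barycenters. \emph{NeurIPS}, 2020.
\item K.~Do Ba, H.~L.~Nguyen, H.~N.~Nguyen, and R.~Rubinfeld. Sublinear time algorithms for earth mover's distance. \emph{Theory of Computing Systems}, 2011.
\item E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, and A.~Samorodnitsky. Monotonicity testing over general poset domains. \emph{STOC}, 2002.
\item Y.~Han, J.~Jiao, and R.~Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probability Theory and Related Fields}, 2020.
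\item R.~Jiang, A.~Pacchiano, T.~Stepleton, H.~Jiang, and S.~Chiappa. Wasserstein fair classification. \emph{UAI}, 2020.
\item J.~Jiao, Y.~Han, and T.~Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory}, 2018.
\item K.~Kato and B.~Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.
\item A.~N.~Kolmogorov and Ya.~M.~Barzdin. On the realization of networks in three-dimensional space. \emph{Problemy Kibernetiki}, 1967.
\item T.~Le Gouic, J.-M.~Loubes, and P.~Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.
\item O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 1999.
\item T.~Liang. On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324, 2019.
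\item T.~Manole and J.~Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Annals of Applied Probability}, 2024.
\item J.~Niles-Weed and Q.~Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Annals of Statistics}, 2022.
\item J.~Niles-Weed and P.~Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 2022. arXiv:1909.07513.
\item M.~Sharma, O.~Ko\c{c}, A.~Deshpande, T.~Ishida, G.~Niu, R.~R.~Shah, and M.~Sugiyama. Practical estimation of the Bayes optimal fairness-accuracy tradeoff with soft labels. arXiv:2611.06027, 2026.
\item G.~Valiant and P.~Valiant. The power of linear estimators. \emph{FOCS}, 2011.
\item Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 2016.
\item R.~Xian, L.~Yin, and H.~Zhao. Fair and optimal classification via post-processing. \emph{ICML}, 2023. arXiv:2211.01528.
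\end{list}}

\appendix

\section{Proofs for Section~\ref{sec:rates}}\label{app:rates}

Fix $g\ge2$ and let $n$ be large. Constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on $d,p,\beta,g$ and the norm, but not on $n$. Set
\[
L=\Big\lceil\frac{\log(2\log n)}{\log g}\Big\rceil,\qquad \ell=K\Lambda^L,\qquad J=a_L+\gamma_L .
\]
Both $\ell$ and $Z_L$ are bounded by powers of $\log n$. For any fixed $C_0>1$,
\begin{equation}\label{eq:loss}
C_0^{-L}\gtrsim(\log n)^{-\log C_0/\log g}.
\end{equation}
It therefore suffices to prove each lower bound, up to a constant, with $(\log n)^{-\delta}$ replaced by $C_0^{-L}$ for some $C_0$ \emph{independent of $g$}. We then choose $g$ with $\log C_0/\log g<\delta$.

\paragraph{Common Setup.}
For an integer $T$ to be chosen, place copies of $G_L$ at the offsets $\ell(2q+\one)$, $q\in\{0,\dots,T-1\}^d$. Put all copies in the same state $b$, with independent randomness. Scaling by
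\[
h=\frac1{(2T+1)\ell}
\]
maps them into $[0,1]^d$. Distinct copies are at distance at least $\ell\ge M^L$, so their potentials from (P4) together form an $M$-Lipschitz function $\psi$.

Suppose that $\phi=\eta\psi$ satisfies the hypotheses of Lemma~\ref{lem:transport}(b) for some $\eta>0$. By (P3) and (P4),
\begin{equation}\label{eq:gap}
\OT_c(\mu,\nu)-\sum_e\kappa_ec_e\quad
\begin{cases}
\le0&\text{in state }1,\\
\ge\eta\,T^dM^L\gamma_L&\text{in state }0.
\end{cases}
\end{equation}
The two random arcs at a leaf share a tail and have total capacity one. For the costs used below they also have equal $c_e$. Hence $\nu$ and $\sum_e\kappa_ec_e$ are nonrandom and independent of $b$.

If $T^d\lesssim n$ and the hypothesis of (P5) holds, the laws of all leaf observations in the two states have TV distance at most
\begin{equation}\label{eq:tv}
T^d\rho^{g^L}\le T^dn^{-2}=o(1).
\end{equation}

We use two standard facts. First, a Poisson sample of mean size at least $2n$ yields $n$ i.i.d.\ samples except with probability $o(1)$. Second, suppose two priors give data laws within $1/2$ in TV, and $\Phi\le x$ under one while $\Phi\ge x+\Gamma$ under the other. Then the minimax risk is at least $\Gamma/8$, because thresholding an estimator at $x+\Gamma/2$ must err with probability at least $1/4$ under one prior.

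\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $T=\lceil(2n/(\rho Z_L))^{1/d}\rceil$. Then $T^dZ_L\lesssim n$, and (P2) with $\Lambda\le5M$ gives
\begin{equation}\label{eq:h}
h\ge\frac1{3T\ell}\gtrsim\frac{Z_L^{1/d}}{n^{1/d}\Lambda^L}\ge5^{-L}n^{-1/d}.
\end{equation}
Subdivide every arc into unit arcs with the same direction and capacity. This preserves flow values, $\cut(\psi)$ and $Z_L$, and all nodes lie in $\ZZ^d$. Define $\mu,\nu$ by \eqref{eq:measures}. Since $J\le Z_L$, their mass $\mathfrak m=T^d(Z_L+J)$ satisfies
\[
2n/\rho\le\mathfrak m\le2T^dZ_L .
\]
Let $\bar\mu,\bar\nu$ be the probability measures obtained by dividing by $\mathfrak m$ and scaling space by $h$.

\smallskip\noindent\textbf{Indistinguishability.}
A Poisson process of intensity $\rho\mu$ has mean size at least $2n$. It is the superposition of a process that does not involve the bits and one independent process per leaf. The process at a leaf is empty with probability $e^{-\rho}$ for either value of the bit, so its two laws are within $\rho$ in TV. By \eqref{eq:tv}, the laws of $n$ samples from $\bar\mu$ in the two states are within $o(1)$. The measure $\bar\nu$ is the same in both.

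\smallskip\noindent\textbf{Separation.}
Call a cost \emph{admissible} if $c(0)=0$, if $c(\pm e_j/2)=c_0\le1/2$ for all $j$, and if $c(z)\ge\|z\|_\infty$ whenever $\|z\|_\infty\ge1$. Let $e=(u,v)$ be a unit arc and $y\notin\{u,v\}$ a lattice point. Then $r=\|x_e-y\|_\infty\ge1$, so
\[
c(x_e-y)-c_0\ge r-\tfrac12\ge\tfrac13\big(r+\tfrac12\big)\ge\frac{\|u-y\|_1}{3d}.
\]
Also $c(s-y)\ge\|s-y\|_1/d$ for every lattice point $y$. Thus \eqref{eq:gap} holds with $\eta=1/(3dM)$. Put
\[
x_0=\frac{c_0T^dZ_L}{\mathfrak m}\le1,\qquad \Delta=\frac{M^L\gamma_L}{6dMZ_L}.
\]
By (P2), $100^{-L}\lesssim\Delta\le1$. We have shown that
\begin{equation}\label{eq:sep}
\OT_c(\mu,\nu)/\mathfrak m\le x_0\ \text{ in state }1,\qquad
\OT_c(\mu,\nu)/\mathfrak m\ge x_0+\Delta\ \text{ in state }0.
\end{equation}

\smallskip\noindent\textbf{Part (a).}
By Auerbach's lemma, there is a basis of unit vectors in whose coordinates $\|z\|\ge\|z\|_\infty$. Carry out the construction in these coordinates. A fixed dilation and translation return the supports to $[0,1]^d$. The cost $\|\cdot\|^p$ is admissible, so the values of $W_p(\bar\mu,\bar\nu)$ in the two states are separated by
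\[
h\big((x_0+\Delta)^{1/p}-x_0^{1/p}\big)\gtrsim h\Delta\gtrsim500^{-L}n^{-1/d}.
\]
The claim follows from \eqref{eq:loss}.

\smallskip\noindent\textbf{Part (b).}
For $p\le2$, \eqref{eq:sep} separates the values of $W_p^p$ by $h^p\Delta\gtrsim2500^{-L}n^{-p/d}$.

For $p>2$, let $H$ be the positive definite square root of half the Hessian of $|\cdot|^p$ at $e_1$. The function
\[
R(z)=|e_1+H^{-1}z|^p-1-p\langle e_1,H^{-1}z\rangle
\]
is convex, and $R(z)=|z|^2+O(|z|^3)$ near zero. Let $\mu'$ and $\nu'$ be the images of $\bar\mu$ and $\bar\nu$ under $x\mapsto e_1+H^{-1}x$ and $y\mapsto H^{-1}y$. By (P1), the mean of $\bar\mu$ is nonrandom and independent of $b$. Hence $W_p^p(\mu',\nu')$ equals $\OT_R(\bar\mu,\bar\nu)$ plus a fixed constant.

The cost $c(z)=\min(|z|^2,|z|)$ is admissible. For $|z|\le1$ we have $R(hz)=(1+O(h))h^2c(z)$. For $|z|>1$, convexity gives
\[
R(hz)\ge|z|\,R(hz/|z|)\ge(1-O(h))h^2c(z).
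\]
The plan for state $1$ uses only $|z|\le1/2$. So \eqref{eq:sep} separates the values of $\OT_R(\bar\mu,\bar\nu)$ by $h^2(\Delta-O(h))$. Since $h\le1/T\le n^{-1/d+o(1)}$, this is $\gtrsim2500^{-L}n^{-2/d}$. The supports of $\mu',\nu'$ lie in a fixed bounded set, which we rescale into $[0,1]^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $c_1>0$ be a small constant, and take the least $T$ with $h\le c_1n^{-1/(2\beta+d)}$. Then $h\asymp n^{-1/(2\beta+d)}$ and $T^d\lesssim n$. Define $\mu,\nu$ by \eqref{eq:measures}, this time without subdividing the arcs.

\smallskip\noindent\textbf{Separation.}
By (P6) and the spacing of the copies, every node $y$ other than the endpoints of $e=(u,v)$ satisfies
\[
|x_e-y|-|e|/2\gtrsim|x_e-y|+|e|/2\ge|u-y|.
\]
So \eqref{eq:gap} holds for $c=|\cdot|$ with a constant $\eta>0$. By Kantorovich--Rubinstein duality, this transport cost is $\|\mu-\nu\|_*$, where $\|\sigma\|_*=\sup\{\int\varphi\,d\sigma:\varphi\text{ is $1$-Lipschitz}\}$. Its values in the two states are separated by $\gtrsim T^d20^{-L}M^{dL}$.

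\smallskip\noindent\textbf{Smoothing.}
Fix a smooth probability density supported in the unit ball, and let $\varepsilon<1/4$. In \eqref{eq:measures}, replace each atom coming from an arc of level $j$ by this bump, scaled to radius $\varepsilon\lambda_j$ and given the same mass. Treat the demand atoms as level $L$. Let $u$ be the resulting signed density that replaces $\mu-\nu$. By (P2),
\[
\big|\,\|u\|_*-\|\mu-\nu\|_*\big|\le2\varepsilon T^d(Z_L+J\lambda_L)\lesssim\varepsilon T^d5^LM^{dL}.
\]
Taking $\varepsilon$ to be a small constant times $100^{-L}$ retains half of the separation.

Bumps of level $j$ are centered on $(\lambda_j/2)\ZZ^d$, have disjoint supports when their centers differ, and have total mass $O(M^{(d-1)j})$ at each center. Hence $u$ and its derivatives of order at most $\lceil\beta\rceil$ are bounded by a constant times
\[
\varepsilon^{-d-\lceil\beta\rceil}\sum_{j\ge0}M^{(d-1)j}\lambda_j^{-d}\lesssim\varepsilon^{-d-\lceil\beta\rceil}.
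\]
Set $f(x)=1+\theta u(x/h)$ with $\theta=c_2h^\beta\varepsilon^{d+\lceil\beta\rceil}$. Derivatives of $f-1$ of order $r\le\lceil\beta\rceil$ are $O(c_2h^{\beta-r})$. By interpolation, $\|f-1\|_{C^\beta}\le1/2$ for a small constant $c_2$ that does not depend on $c_1$. The perturbation has integral zero and is supported in $[0,1]^d$, so $f$ is a density in the required class.

Its $W_1$ distance to the uniform density is $\theta h^{d+1}\|u\|_*$. Since $(hT)^d\ge(3\ell)^{-d}\gtrsim(5M)^{-dL}$, the two states are separated by
\[
\gtrsim h^{\beta+1}\big(20\cdot5^d\cdot100^{d+\lceil\beta\rceil}\big)^{-L}.
\]

\smallskip\noindent\textbf{Indistinguishability.}
Consider a Poisson process of intensity $2nf$. The bit of leaf $v$ affects $f$ only in the ball of radius $h$ around $hv$, and these balls are disjoint. On one ball the two possible intensities $I_0,I_1$ are at least $n$ and differ by $O(nh^\beta)$. The Hellinger affinity of the two processes is $\exp(-\frac12\int(\sqrt{I_0}-\sqrt{I_1})^2)$. Their squared TV distance is therefore at most
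\[
\int\big(\sqrt{I_0}-\sqrt{I_1}\big)^2\le C'nh^{2\beta+d}\le C'c_1^{2\beta+d},
\]
with $C'$ independent of $c_1$. For small $c_1$ this is at most $\rho^2$. Now \eqref{eq:tv} applies, and \eqref{eq:loss} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fair}]
We first recall why the tradeoffs are transport costs. The excess squared loss of a score $f$ is $\E|f-f^*|^2$. A fair score couples each $r_a^*$ to one common output law. Gluing these couplings gives a triple $(S_1,S_2,O)$ with $S_a\sim r_a^*$ and $O\in\Delta_k$. Conversely, any such triple defines a fair score: in group $a$, draw $O$ conditionally on $S_a=f^*(X,a)$. Minimizing over $O$ pointwise gives
\[
\mathcal E_2=w_1w_2\,W_2^2(r_1^*,r_2^*),\qquad
\mathcal E_1=\min(w_1,w_2)\,W_1(r_1^*,r_2^*),
\]
with $W_1$ under the $\ell_1$ norm. The simplex has dimension $d=k-1$, so Fact~\ref{fact:upper} gives the upper bounds.

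For the lower bounds, place a scaled copy of $[0,1]^d$ inside $\Delta_k$. Let $X$ have the two hard distributions of Theorem~\ref{thm:main} in the two groups, and draw $Y$ with mean $X$. Then $f^*(x,a)=x$ is known, and the labels can be simulated from the inputs. An estimator of either tradeoff thus estimates the corresponding transport cost.
\end{proof}

\section{Proofs for Section~\ref{sec:construction}}\label{app:construction}

\subsection{The Gadget}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
We first obtain a gap in expectation with real capacities. We then make the inputs Boolean, and finally make the flow values exact. Let $\eta=10^{-3}$, and let $Q>0.158$ be the probability that a standard Gaussian exceeds $1$.

\smallskip\noindent\textbf{Step 1: Two priors on a direction.}
For a large integer $D$, let $U=\{\pm D^{-1/2}\}^D$. Let $\chi$ be the continuous function equal to $0$ on $(-\infty,1-\eta]$, equal to $1$ on $[1,\infty)$, and affine in between. Jackson's theorem says that a $1$-Lipschitz function on $[-1,1]$ is within $O(1/r)$ of a polynomial of degree $r$. Apply it, after rescaling, to approximate $\eta/2+(1-\eta)\chi$ within $\eta/2$. This gives a polynomial $P$ of degree $r=O(\sqrt D)$ with
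\[
0\le P\le1,\qquad |P-\chi|\le\eta\qquad\text{on }[-2\sqrt D,2\sqrt D].
\]

Let $\omega_0$ be uniform on $U$. There are at most $(D+1)^{gr}=e^{o(D)}$ monomials of degree at most $gr$. By Carath\'eodory's theorem, there is a distribution $\omega_1$ on a set $\mathcal C\subseteq U$ of size $e^{o(D)}$ under which all these monomials have the same means as under $\omega_0$.

Call $u\in U$ \emph{typical} if $\langle u,u'\rangle\le\eta$ for all $u'\in\mathcal C$. By Hoeffding's inequality, a draw from $\omega_0$ fails to be typical with probability at most $|\mathcal C|e^{-\eta^2D/2}$. Fix $D$ so large that this is at most $\eta$, and that a standard Gaussian vector in $\RR^D$ has norm above $2\sqrt D$ with probability less than $\eta/2$.

\smallskip\noindent\textbf{Step 2: A network with real capacities.}
For an integer $q\ge1$, let $m(x)\propto e^{-|x|^2/2}$ be the probability mass function on the lattice $(q\sqrt D)^{-1}\ZZ^D$, which contains $U$. As $q\to\infty$, $m$ converges weakly to the standard Gaussian. Fix $q$ so large that, for all $u\in U$,
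\begin{equation}\label{eq:gauss}
m\{x:|x|\le2\sqrt D,\ \langle u,x\rangle\ge1\}\ge Q-\eta,\qquad
m\{y:\langle u,y\rangle\ge1-2\eta\}\le Q+\eta .
\end{equation}
The network has a left vertex for each lattice point $x$ with $|x|\le2\sqrt D$, and a separate right vertex for each point of the form $y=x-u'$ with $u'\in\mathcal C$. Given $u\in U$, its arcs and capacities are
\[
s\to x:\ m(x)P(\langle u,x\rangle),\qquad
x\to x-u':\ 1\quad(u'\in\mathcal C),\qquad
y\to t:\ e^{-1/2}m(y).
\]

Suppose $u\in\mathcal C$. If $\langle u,x\rangle\ge1$, then
\[
m(x)=e^{1/2-\langle u,x\rangle}m(x-u)\le e^{-1/2}m(x-u).
\]
So each such left vertex can send $(1-\eta)m(x)$ to $t$ through $x-u$, and these right vertices are distinct. By \eqref{eq:gauss}, the maximum flow is at least $Q-2\eta$.

Suppose instead that $u$ is typical. Left vertices with $\langle u,x\rangle<1-\eta$ receive at most $\eta$ in total. All other left vertices are adjacent only to points $y$ with $\langle u,y\rangle\ge1-2\eta$. So the maximum flow is at most $e^{-1/2}Q+2\eta$.

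The maximum flow never exceeds $1$. Its mean under $\omega_1$ therefore exceeds its mean under $\omega_0$ by at least
\[
(1-e^{-1/2})Q-5\eta>0.057 .
\]

\smallskip\noindent\textbf{Step 3: Boolean inputs.}
Multiply the fixed capacities by a large integer $R$. Replace $s\to x$ by $\lfloor Rm(x)\rfloor$ input arcs. Given $u$, their capacities are independent Bernoulli variables of mean $P(\langle u,x\rangle)$. There are $N'\le R$ inputs in total.

The conditional probability of any pattern on at most $g$ inputs is a polynomial in $u$ of degree at most $gr$. So the input distributions induced by $\omega_0$ and $\omega_1$ satisfy (a). The maximum flow is $1$-Lipschitz in the $\ell_1$ norm of the capacities, with parallel arcs merged. By the law of large numbers, for large $R$ the expected maximum flows differ by more than $R/20\ge N'/20$.

\smallskip\noindent\textbf{Step 4: Exact values.}
The pairs of distributions on $\{0,1\}^{N'}$ that satisfy (a) form a rational polytope, in which rational points are dense. We may thus keep the strict gap and assume that distribution $b$ is uniform on a list $z^{b,1},\dots,z^{b,I}$, with repetitions allowed and a common length $I$.

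Join $I$ copies of the network at their sources and at their sinks, so that $N=IN'$. Under $\pi_b$, assign the entries of list $b$ to the copies by a uniformly random bijection. The maximum flow and the number of ones are now nonrandom, and each equals $I$ times its former mean. This proves (b) and (c).

To check (a), take a pattern on at most $g$ inputs lying in $j$ copies. Let $\varphi_1,\dots,\varphi_j$ be the indicators of its parts. Its probability is a fixed multiple of
\[
\sum_{i_1,\dots,i_j\text{ distinct}}\ \prod_{l=1}^j\varphi_l(z^{b,i_l}).
\]
By inclusion--exclusion over coincidences among the indices, this is a fixed polynomial in the sums $\sum_i\prod_{l\in S}\varphi_l(z^{b,i})$, for nonempty $S\subseteq\{1,\dots,j\}$. Each product $\prod_{l\in S}\varphi_l$ depends on at most $g$ coordinates, so these sums do not depend on $b$.

Finally, the network is acyclic and every flow has value at most $N$. Truncating the fixed capacities at $N$ therefore changes no flow value.
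\end{proof}

\subsection{Drawing a Network Around Its Sub-Blocks}

\begin{lemma}[Layout]\label{lem:layout}
Let $d\ge3$, $M,K\ge2$ and $\Lambda=4M+1$. Let $H$ be a loopless directed multigraph on $\{1,\dots,K-1\}$ with at most $M^d$ arcs. Consider the cubes
\[
Q_q=K(2q+\one)+[0,K]^d,\qquad q\in\{0,\dots,M-1\}^d .
\]
Call the lowest and highest corners of these cubes, and of $[0,\Lambda K]^d$, \emph{ports}. Assign each port to a vertex of $H$. Then the grid graph on $\ZZ^d\cap[0,\Lambda K]^d$ contains:
\begin{itemize}[nosep]
\item vertex-disjoint connected subgraphs (\emph{wires}), one per vertex of $H$, each containing the ports assigned to that vertex;
\item distinct edges (\emph{links}), one per arc of $H$, each joining the wire of the tail to that of the head.
\end{itemize}
Wires meet the cubes $Q_q$ only at ports, and links do not meet them.
\end{lemma}

\begin{proof}
Start the wire of $v$ with all axis-parallel grid lines whose $d-1$ constant coordinates are congruent to $v$ modulo $2K$. Their union is connected. Since $d\ge3$, any two sets of $d-1$ coordinate positions intersect. So lines of different vertices are disjoint.

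Consider the disjoint \emph{cells} $2Kq+[0,K]^d$, $q\in\{0,\dots,2M\}^d$, each with local coordinates in $[0,K]^d$. Every port is the point $0$ or $K\one$ of a cell. At most $(M+1)^d+1$ cells contain a port, so at least $M^d$ contain none.

The \emph{staircase} from $\alpha\one$ to $\alpha'\one$ is the grid path that changes the first coordinate from $\alpha$ to $\alpha'$, then the second, and so on. Each of its points has at least $d-1$ coordinates in $\{\alpha,\alpha'\}$. It therefore avoids the lines of every vertex outside $\{\alpha,\alpha'\}$.

For a port $\alpha\one$ assigned to $v$, where $\alpha\in\{0,K\}$, add the staircase from $\alpha\one$ to $v\one$ to the wire of $v$. If a cell has two ports assigned to $v\ne v'$, their staircases are disjoint because $\{0,v\}\cap\{K,v'\}=\emptyset$.

Give each arc $(v,v')$ its own cell without ports, and take the staircase from $v\one$ to $v'\one$ there. Its first leg lies on a line of $v$ and its last leg on a line of $v'$. The $d-2$ middle legs have last coordinate $v$, so they meet the lines of $v'$ only at their final point. Make their last edge the link, and add their other edges to the wire of $v$.

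The wires are now connected and disjoint. Every drawn point other than a port has a coordinate in $(0,K)$ modulo $2K$, and so lies in no $Q_q$. No link contains a port.
\end{proof}

\subsection{The Recursive Blocks}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
Take the gadget of Lemma~\ref{lem:gadget}. Let $M\ge2$ be a multiple of $N$ with $M^d$ at least the number of gadget arcs, and set $B=M^{d-1}/N$.

Modify the gadget as follows. Replace each input arc by a \emph{chain} of $M$ stages in series, each consisting of $B$ parallel \emph{slots}. This creates $NMB=M^d$ slots. For each input, also add an \emph{offset arc} from its head to $t$. Let $H$ consist of all the vertices, the fixed gadget arcs and the offset arcs. Number the vertices $1,\dots,K-1$, which defines $K$.

Match the slots with the cubes $Q_q$. Assign the lowest and highest corners of each cube to the tail and head of its slot, and assign the two outer ports to $s$ and $t$. Fix the drawing given by Lemma~\ref{lem:layout}.

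\smallskip\noindent\textbf{Level $0$.}
Let $G_0$ be the directed staircase from $0$ to $K\one$, together with the arc $(0,e_2)$. In state $b$, the arcs $(0,e_1)$ and $(0,e_2)$ have capacities $b$ and $1-b$, and all others have capacity $1$. The only leaf is $0$. All six properties hold with $a_0=0$, $\gamma_0=1$, $Z_0=dK$ and $\psi(x)=\min(x_1,1)$.

\smallskip\noindent\textbf{Level $i+1$.}
Scale the drawing by $\lambda_{i+1}=\Lambda^i$, and place a copy of $G_i$ in each cube. The new arcs, all of level $i+1$, are as follows.
\begin{itemize}[nosep]
\item Each wire edge carries two opposite arcs of capacity $M^{(d-1)(i+1)}$.
\item The link of a fixed gadget arc of capacity $\kappa$ carries an arc of capacity $B\gamma_i\kappa$.
\item The link of an offset arc carries an arc of capacity $Ba_i$.
\end{itemize}
Links keep the direction of their arcs. In state $b$, draw $z\sim\pi_b$ and put every sub-block in the chain of input $x$ in state $z_x$, independently given $z$. Define
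\[
a_{i+1}=B(Na_i+\gamma_iF_0),\qquad \gamma_{i+1}=B\gamma_i(F_1-F_0).
\]

\smallskip\noindent\textbf{(P1) and (P2).}
The leaves are those of the sub-blocks. They are at least $2K$ apart within a level-$1$ block, and distinct level-$1$ blocks are farther apart. By Lemma~\ref{lem:gadget}(c), every level-$1$ block has the same number of leaf bits equal to one in either state. This gives (P1).

Since $F_1-F_0\ge N/20$ and $F_1\le N$, we have
\[
\gamma_{i+1}\ge M^{d-1}\gamma_i/20,\qquad a_{i+1}+\gamma_{i+1}\le M^{d-1}(a_i+\gamma_i).
\]
The number of new arcs depends only on $(d,g)$. Each has length $\Lambda^i\le(5M)^i$ and capacity at most $M^{(d-1)(i+1)}$. Hence, for a constant $C''$,
\[
M^dZ_i\le Z_{i+1}\le M^dZ_i+C''\,5^iM^{d(i+1)}.
\]
Dividing by $M^{d(i+1)}$ and summing over the levels gives (P2).

\smallskip\noindent\textbf{(P3).}
Take a maximum flow in the gadget with inputs $z$, and let $f_x\le z_x$ be its value on input $x$. Send $a_i+\gamma_if_x$ through each sub-block of chain $x$, by scaling down the flow given by induction. Send $Ba_i$ through each offset arc, and $B\gamma_i$ times the gadget flow through each fixed arc.

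This is a flow in the modified gadget, which is acyclic. Its value is
\[
B(Na_i+\gamma_iF_b)=a_{i+1}+\gamma_{i+1}b\le M^{(d-1)(i+1)}.
\]
At most this amount passes through any vertex. It can therefore be routed from the entry points to the exit points of that vertex's wire along simple paths, within the wire capacities.

\smallskip\noindent\textbf{(P4).}
Let $S$ be the source side of a minimum cut of the gadget with inputs $z$, and put $V=M^{i+1}$. Give the gadget vertices potential $0$ on $S$ and $V$ off $S$. Interpolate along each chain in $M$ equal steps, so each step is $0$ or $M^i$. Make $\psi$ constant on each wire and affine on each link. On a sub-block with step $0$, make it constant. On a sub-block with step $M^i$, use the potential given by induction plus the value at the tail of the slot.

If the head of input $x$ lies outside $S$, its chain contributes $VB(a_i+\gamma_iz_x)$ to $\cut(\psi)$, and its offset arc contributes nothing. Otherwise the chain contributes nothing, and the offset arc contributes $VBa_i$. The fixed arcs leaving $S$ contribute $VB\gamma_i$ times their gadget capacities. By the max-flow min-cut theorem,
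\[
\cut(\psi)=VB(Na_i+\gamma_iF_b)=M^{i+1}(a_{i+1}+\gamma_{i+1}b).
\]

For the Lipschitz bound, call the new edges and the sub-block cubes \emph{pieces}. On the drawn part of each piece $\psi$ is $M$-Lipschitz, by induction or because $V/\Lambda^i\le M$. The pieces are axis-aligned boxes with corners in $\Lambda^i\ZZ^d$. Two disjoint pieces are at distance at least $\Lambda^i\ge V/M$, while $\psi$ varies by at most $V$. Two distinct pieces that meet share exactly one point $\tau$. For $x$ in one and $y$ in the other, we then have $\|x-y\|_1=\|x-\tau\|_1+\|\tau-y\|_1$. In both cases the bound follows.

\smallskip\noindent\textbf{(P5).}
Let $\xi=\rho^{g^i}\le\rho$. By induction, the two laws of the observations from a sub-block can be written as $(1-\xi)P+\xi P_0$ and $(1-\xi)P+\xi P_1$, for some probability measures $P,P_0,P_1$. So we may mark the sub-blocks independently with probability $\xi$, and let only the marked ones depend on their states.

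Given any set of at most $g$ marks, the observations depend on at most $g$ coordinates of $z$. By Lemma~\ref{lem:gadget}(a), their conditional law does not depend on $b$. The probability of more than $g$ marks is at most
\[
(M^d\xi)^{g+1}=\xi^{g+1}/\rho\le\xi^g=\rho^{g^{i+1}}.
\]

\smallskip\noindent\textbf{(P6).}
The claims about grids and capacities hold by construction. Let $e$ have level $j$, and let $y$ be a node other than its endpoints. If $y\in\lambda_j\ZZ^d$, then $|x_e-y|\ge\sqrt5\,|e|/2$.

Otherwise $j\ge2$, and $y$ lies in the cube $Q$ of a level-$(j-1)$ block, whose corners are in $\lambda_j\ZZ^d$. If $e$ misses $Q$, then $|x_e-y|\ge|e|$. If not, $e$ points out of $Q$ from one of its terminals $\tau$, so
\[
|x_e-y|^2\ge|e|^2/4+|\tau-y|^2 .
\]
Now $y$ is either a point of $\lambda_{j-1}\ZZ^d$ other than $\tau$, or lies in a cube with corners in that grid that does not contain $\tau$. Thus $|\tau-y|\ge\lambda_{j-1}=|e|/\Lambda$, which proves the claim.
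\end{proof}

\subsection{Transport Cost of a Network}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
For (a), let $f$ be the union of the flows. Leave the mass at the sources in place. From the midpoint of $e=(u,v)$, send $f_e$ to $v$ and $\kappa_e-f_e$ to $u$. By flow conservation, each node receives the total capacity of its outgoing arcs, and each sink receives $J$ more. So this is a coupling of $\mu$ and $\nu$, and its cost is $\sum_e\kappa_ec_e$.

For (b), the hypotheses imply that every node $y$, including $u$ and $v$, satisfies
\[
c(x_e-y)-\phi(y)\ge c_e-\phi(u)-(\phi(v)-\phi(u))_+,\qquad
c(s-y)-\phi(y)\ge-\phi(s).
\]
Integrate these inequalities against any coupling, and add
\[
\int\phi\,d\nu=\sum_{e=(u,v)}\kappa_e\phi(u)+J\sum_t\phi(t)
\]
to both sides. The terms $\kappa_e\phi(u)$ cancel, leaving the stated bound.
\end{proof}

\end{document}
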